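# CUBE–ROOT–N ASYMPTOTICS, LAPLACE ESTIMATORS, AND A WEIGHTED NORM: A SHORT PROOF

Claude

*Autonomous unpublished manuscript*

Jun, Pinkse, and Wan (2009) found that a Laplace estimator built on a cube–root objective function has three possible limits: a normal vector, a ratio of integrals of a Gaussian process, or the maximizer of that process. They also gave a simulation formula which reproduces all three. This paper gives a short proof of these results. The localized empirical process converges in the norm $\sup_t|x(t)|/(1+\|t\|)$, and in that norm each limit follows from an elementary fact about nonrandom integrals. One moment assumption and the positivity of the prior turn out to be unnecessary. Two of the original statements need a qualification, as counterexamples show.

## 1. MOTIVATION

The Laplace estimators of Chernozhukov and Hong (2003) replace the maximizer of an objective function $L_n$ by an average with weights proportional to $\pi\exp(\alpha_n^2L_n)$. Jun, Pinkse, and Wan (2009, JPW) studied such averages for the objective functions of Kim and Pollard (1990), which include that of the maximum score estimator (Manski, 1975). Their main result is a trichotomy according to whether $\alpha_n$ grows more slowly than, like, or faster than $\sqrt[3]{n}$ (their theorems 3 and 4). It is accompanied by an inference method valid in all three cases (their theorem 8).

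JPW treat the cases separately, each time splitting random integrals into central and tail parts and bounding the remainders. The trichotomy takes twenty–one lemmas, and the inference result six more. The proof below takes three. Tails are handled once, by the choice of norm, before any exponential appears. The normal case needs no separate central limit theorem, the argmax case needs no analysis of level sets, and the estimator and its simulated counterpart are covered by the same argument.

The conclusions are those of JPW, and neither their assumption E nor their lower bound on the prior is used. In two places their printed hypotheses do not imply their conclusions. The normal limit can fail if the entropy and envelope conditions are known only along a sequence with enormous gaps. The inference result needs a scaling property and a tightness property, both of which JPW use in their proof but do not state. I make these conditions explicit, and appendix C shows that none can simply be dropped.

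The ingredients are classical. Treating Bayes and maximum likelihood estimators as functionals of a process that converges on the whole local parameter space is the method of Ibragimov and Has'minskii (1981). Weighted norms on unbounded index sets go back at least to Müller (1968). Summation over shells is how Kim and Pollard (1990, lemma 4.1) obtain their rate, and lemma A.3(c) below is a perturbed form of Laplace's principle (Pincus, 1968). The contribution here is the reduction to these ingredients.

In related work, Jiang and Li (2015) study model averaging for the same estimator, and Casini and Perron (2018) obtain ratio and argmax limits in change–point models. A revised version of JPW appeared as Jun, Pinkse, and Wan (2015). I have not had access to its proofs, so all comparisons and theorem numbers refer to the 2009 text.

Section 2 defines the estimator, section 3 states the convergence results, and section 4 deals with inference. The proofs are in appendices A and B.

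## 2. ESTIMATION METHOD

**2.1. Set Up.** Let $\xi_1,\xi_2,\dots$ be i.i.d. and let $g_i(\theta)=g(\xi_i,\theta)$, with $g$ jointly measurable and $g_i(\theta_0)=0$ for some $\theta_0\in\Theta\subset\mathbb R^d$. Write $L_n=n^{-1}\sum_{i\le n}g_i$, $Q=\mathbb Eg_i$, and $S_n=L_n-Q$. Given a prior $\pi$, which may take negative values, and $0<\alpha_n\to\infty$, define
$$
\hat\theta=\frac{\int\theta\,\pi(\theta)e^{\alpha_n^2L_n(\theta)}d\theta}{\int\pi(\theta)e^{\alpha_n^2L_n(\theta)}d\theta},\qquad \beta_n=\sqrt{\alpha_n^3/n}.
$$
Let $\pi_0=\pi(\theta_0)$, $V=-Q''(\theta_0)$, $Q_\infty(t)=-t^\intercal Vt/2$, $C_V=\int e^{Q_\infty}dt$, and $\phi_V=e^{Q_\infty}/C_V$.

For a localizing sequence $0<a_n\to\infty$ and $t$ with $\theta_0+t/a_n\in\Theta$, put
$$
\tilde S_n(t)=\sqrt{na_n}\,S_n(\theta_0+t/a_n),\quad Q_n(t)=a_n^2Q(\theta_0+t/a_n),\quad w_n(t)=\pi(\theta_0+t/a_n)/\pi_0 .
$$
For all other $t$, put $\tilde S_n=w_n=0$ and $Q_n=Q_\infty$. Finally, let
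$$
m(f,w)=\frac{\int t\,w(t)e^{f(t)}dt}{\int w(t)e^{f(t)}dt},\qquad m(f)=m(f,1).
$$
Undefined ratios may be given any value.

**2.2. Intuition for the proof.** A change of variables gives the exact identities
$$
\alpha_n(\hat\theta-\theta_0)=m(\beta_n\tilde S_n+Q_n,\,w_n)\qquad\text{if }a_n=\alpha_n,\tag{1}
$$
$$
\sqrt[3]{n}(\hat\theta-\theta_0)=m\big(\beta_n^{4/3}(\tilde S_n+Q_n),\,w_n\big)\qquad\text{if }a_n=\sqrt[3]{n}.\tag{2}
$$
Only $\tilde S_n$ is random on the right hand sides. If it were a convergent sequence of nonrandom functions with a common linear bound, the quadratic decay of $Q_n$ would make the limits easy to compute. Weak convergence in the weighted norm, together with the extended continuous mapping theorem, reduces the problem to that case.

## 3. CONVERGENCE RESULTS

**3.1. Assumptions.** The lettering is that of JPW. Assumptions A–D and F are maintained throughout.

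**Assumption A.** *$\Theta$ is compact and $\theta_0$ is an interior point.*

**Assumption B.** *$Q<0$ on $\Theta\setminus\{\theta_0\}$.*

**Assumption C.** *$\pi$ is measurable, bounded, and zero off $\Theta$, and $\pi_0\ne0$.*

**Assumption D.** *$Q$ is continuous on $\Theta$ and $V$ is positive definite. For some $q\ge0$, $Q$ and $\pi$ are respectively $q+2$ and $q$ times continuously differentiable at $\theta_0$.*

**Assumption F.** *The finite limit $H(t,s)=\lim_{a\to\infty}a\,\mathbb E[g_i(\theta_0+t/a)g_i(\theta_0+s/a)]$ exists for all $t,s$.*

**Assumption G** (for a sequence $a_n$). *For every compact $\mathscr T\subset\mathbb R^d$, the classes $\mathscr F_n=\{\sqrt{a_n}\,g(\cdot,\theta_0+t/a_n):t\in\mathscr T\}$ are (i) suitably measurable, and have envelopes $F_n$ such that, for all $\epsilon>0$ and $\epsilon_n\downarrow0$,*

*(ii) $\mathbb EF_n^2=O(1)$;*

*(iii) $\mathbb E[F_n^2I(F_n>\epsilon\sqrt n)]=o(1)$;*

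*(iv) $\sup_{t,s\in\mathscr T,\,\|t-s\|<\epsilon_n}a_n\mathbb E[(g_i(\theta_0+t/a_n)-g_i(\theta_0+s/a_n))^2]=o(1)$;*

*(v) $J_n(\epsilon_n)=o(1)$, where $J_n(\epsilon)=\sup_{\mathscr Q}\int_0^\epsilon\sqrt{\log N(u\|F_n\|_{\mathscr Q,2},\mathscr F_n,L_2(\mathscr Q))}\,du$ is the uniform entropy integral.*

Part (i) stands for the usual measurability conditions of empirical process theory, which are all that JPW take from their G(i). The sequences in (ii) and (v) are real sequences, so every term is finite. Appendix C.3 discusses the alternative reading.

Call a sequence *gap–free* if $\sup_na_{n+1}/a_n<\infty$. Let $\mathbb G$ be the centered Gaussian process with covariance kernel $H$ and continuous paths; lemma A.2 shows that it exists.

**3.2. Cube–Root–$n$–Convergence.** The first result is theorem 3 of JPW.

**Theorem 1.** *(i) If $\alpha_n/\sqrt[3]{n}\to c_\alpha^2$ with $0<c_\alpha<\infty$, and assumption G holds for $a_n=\alpha_n$, then*
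$$
\sqrt[3]{n}(\hat\theta-\theta_0)\xrightarrow{d}\frac1{c_\alpha^2}\,\frac{\int t\,e^{c_\alpha^3\mathbb G(t)}\phi_V(t)dt}{\int e^{c_\alpha^3\mathbb G(t)}\phi_V(t)dt}.
$$
*(ii) If $\alpha_n/\sqrt[3]{n}\to\infty$ and assumption G holds for $a_n=\sqrt[3]{n}$, then*
$$
\sqrt[3]{n}(\hat\theta-\theta_0)\xrightarrow{d}\operatorname*{argmax}_t\{\mathbb G(t)-t^\intercal Vt/2\}.
$$

As in JPW, the notation in (ii) presupposes an almost surely unique maximizer. By Kim and Pollard (1990, lemma 2.6), this holds whenever $\mathbb G(t)-\mathbb G(s)$ has positive variance for all $t\ne s$.

**3.3. Faster convergence.** Define
$$
\mathscr B_n=\alpha_n^d\sqrt{n/\alpha_n}\int(\theta-\theta_0)\pi(\theta)e^{\alpha_n^2Q(\theta)}d\theta,\qquad \mathscr D_n=\alpha_n^d\int\pi(\theta)e^{\alpha_n^2L_n(\theta)}d\theta .
$$
The next result is theorem 4 of JPW.

**Theorem 2.** *Let $\alpha_n=o(\sqrt[3]{n})$. Suppose that assumption G holds for $a_n=\alpha_n$ and, if this sequence is not gap–free, also for some sequence that is. Then $\mathscr D_n\xrightarrow{p}\pi_0C_V$ and*
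$$
\sqrt{n/\alpha_n}\,(\hat\theta-\theta_0)-\mathscr B_n/\mathscr D_n\xrightarrow{d}N(0,\mathscr V),\qquad\mathscr V=\iint ts^\intercal H(t,s)\phi_V(t)\phi_V(s)\,dt\,ds .
$$

The clause about gaps is void for powers of $n$, logarithms, and their products. It restricts no choice of $\alpha_n$ if assumption G holds for $\sqrt[3]{n}$, as it does in the maximum score case. Without the clause the theorem is false (appendix C.1).

The bias expansion and the $n^{2/5}$ limit, theorems 5 and 6 of JPW, also have a short proof. Let $D_{Q3}(t)$ be the cubic term in the Taylor expansion of $Q(\theta_0+t)$.

**Theorem 3.** *If $q\ge1$, then $\beta_n\mathscr B_n=\sum_{j=0}^qb_j^*\alpha_n^{-j}+o(\alpha_n^{-q})$ for constants $b_j^*$ which vanish for even $j$, and*
$$
b_1^*=C_V\int\big(\pi_0D_{Q3}(t)+t^\intercal\pi'(\theta_0)\big)\,t\,\phi_V(t)dt .
$$
*If moreover $\alpha_n=c_\alpha^2\sqrt[5]{n}$ and assumption G holds for $a_n=\alpha_n$, then*
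$$
n^{2/5}(\hat\theta-\theta_0)\xrightarrow{d}N\big(b_1^*/(\pi_0C_Vc_\alpha^4),\,c_\alpha^2\mathscr V\big).
$$

## 4. UNIFORM INFERENCE

Let $\hat V$ estimate $V$ and put $\hat Q(t)=-t^\intercal\hat Vt/2$. Given the data, let $\hat{\mathbb G}$ be a separable, measurable, centered Gaussian process with an estimated covariance kernel $\hat H$. To approximate the law of $\kappa_n(\hat\theta-\theta_0)$, where $\kappa_n=\max(\sqrt[3]{n},\sqrt{n/\alpha_n})$, JPW simulate
$$
\Psi_n=m(\beta_{n1}\hat{\mathbb G}+\beta_{n2}\hat Q),\qquad\beta_{n1}=\min(\beta_n^{3/2},\beta_n^{4/3}),\quad\beta_{n2}=\min(\beta_n^2,\beta_n^{4/3}).
$$

**Theorem 4.** *Suppose that $\hat V\xrightarrow{p}V$, that $\hat H(t,s)\xrightarrow{p}H(t,s)$ for all $t,s$, and that*

*(a) $\hat H(at,as)=a\hat H(t,s)$ for all $a>0$ and all $t,s$;*

*(b) on each ball $\mathscr T$, $\hat{\mathbb G}$ is an asymptotically tight sequence in $\ell^\infty(\mathscr T)$.*

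*Then under the hypotheses of either part of theorem 1, $\Psi_n$ has the same limit law as $\kappa_n(\hat\theta-\theta_0)$. Under those of theorem 2, $\Psi_n\xrightarrow{d}N(0,\mathscr V)$.*

This is theorem 8 of JPW, with (a) and (b) in place of a growth condition on $\hat H$. JPW use (a) in their lemmas F.5 and F.6, and (b) in their lemma F.1. Neither can be omitted (appendix C.2). If $\beta_n$ is merely bounded away from zero and infinity, then $\alpha_n$ is gap–free and the proof applies along every subsequence on which $\beta_n$ converges.

Both conditions are automatic for a consistent plug–in estimator in the maximum score case. There $\hat H(t,s)=\sum_i\omega_{in}|\operatorname{median}(z_i^\intercal t,z_i^\intercal s,0)|$, with regressors $z_i$ and weights $\omega_{in}\ge0$, so (a) is clear. The conditional variance of $\hat{\mathbb G}(t)-\hat{\mathbb G}(s)$ is
$$
\sum_i\omega_{in}|z_i^\intercal(t-s)|\le\|t-s\|\sum_{j=1}^d\hat H(e_j,e_j),
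$$
where the $e_j$ are the unit vectors. The last sum is $O_p(1)$, so Kolmogorov's tightness criterion gives (b).

## REFERENCES CITED

CASINI, A., AND P. PERRON (2018): "Generalized Laplace inference in multiple change–points models," arXiv:1803.10871.

CHERNOZHUKOV, V., AND H. HONG (2003): "An MCMC approach to classical estimation," *Journal of Econometrics*, 115, 293–346.

IBRAGIMOV, I., AND R. HAS'MINSKII (1981): *Statistical estimation: asymptotic theory*. Springer.

JIANG, W., AND C. LI (2015): "On Bayesian oracle properties," arXiv:1507.05723.

JUN, S. J., J. PINKSE, AND Y. WAN (2009): "Cube–root–n and faster convergence, Laplace estimators, and uniform inference," Discussion paper, Pennsylvania State University.

——— (2015): "Classical Laplace estimation for $\sqrt[3]{n}$–consistent estimators: improved convergence rates and rate–adaptive inference," *Journal of Econometrics*, 187, 201–216.

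KIM, J., AND D. POLLARD (1990): "Cube root asymptotics," *Annals of Statistics*, 18, 191–219.

MANSKI, C. (1975): "Maximum score estimation of the stochastic utility model of choice," *Journal of Econometrics*, 3, 205–228.

MÜLLER, D. W. (1968): "Verteilungs–Invarianzprinzipien für das starke Gesetz der großen Zahl," *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 10, 173–192.

PINCUS, M. (1968): "A closed form solution of certain programming problems," *Operations Research*, 16, 690–694.

VAN DER VAART, A., AND J. WELLNER (1996): *Weak convergence and empirical processes*. Springer.

## APPENDIX A. PRELIMINARIES

**A.1. Notation and Cited Results.** Let $\mathbb B$ be the Banach space of Borel functions $x:\mathbb R^d\to\mathbb R$ for which
$$
\|x\|_*=\sup_t\frac{|x(t)|}{1+\|t\|}<\infty,
$$
and write $|x|_R=\sup_{\|t\|\le R}|x(t)|$. The letters $c,C$ denote positive constants that may change from line to line. Expectations are outer where necessary.

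Four textbook facts are used, all from van der Vaart and Wellner (1996).

- **(R1)** (Theorem 2.11.22.) Under assumption G, if the covariance function of $\tilde S_n$ converges pointwise on a closed ball $\mathscr T$, then $\tilde S_n$ converges weakly in $\ell^\infty(\mathscr T)$ to a centered Gaussian process with the limiting covariance and continuous paths.
- **(R2)** (Theorem 2.14.1.) For a suitably measurable class with envelope $F$ and uniform entropy integral $J$, $\mathbb E\sup_f|n^{-1/2}\sum_{i\le n}(f(\xi_i)-\mathbb Ef)|\le C(1+J(1))\sqrt{\mathbb EF^2}$ for all $n$, with $C$ universal.
- **(R3)** (Theorem 1.11.1.) Let $X_n\xrightarrow{w}X$ in a metric space, where $X$ is Borel, separable, and takes values in a set $\mathbb D_0$. If $\psi_n(x_n)\to\psi(x)$ whenever $x_n\to x\in\mathbb D_0$, then $\psi_n(X_n)\xrightarrow{w}\psi(X)$.
- **(R4)** (Borell's inequality, proposition A.2.1, integrated.) For a bounded, separable, centered Gaussian process $X$, the mean of $\sup|X|$ is at most a universal constant times its median.

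Fact (R4) is needed only for theorem 4.

Since $Q(\theta_0)=0$ is an interior maximum, $Q(\theta_0+u)=Q_\infty(u)+o(\|u\|^2)$. Hence $Q(\theta)\le-c\|\theta-\theta_0\|^2$ near $\theta_0$. By compactness, continuity, and assumption B, this holds on all of $\Theta$ for a smaller $c$. With assumptions C and D we obtain
$$
Q_n\to Q_\infty\ \text{ and }\ w_n\to1\ \text{ uniformly on balls},\qquad Q_n(t)\le-c\|t\|^2,\qquad|w_n|\le C.\tag{3}
$$

**A.2. Weak Convergence.**

**Lemma A.1.** *Let $X_n$ have Borel paths, let $X$ have continuous paths, and let $X_n\xrightarrow{w}X$ in $\ell^\infty(\mathscr T)$ for every ball $\mathscr T$. Suppose that for some real random variables $M_n=O_p(1)$ and all $R\ge1$,*
$$
\mathbb E\big[|X_n|_R\,\big|\,M_n\big]\le M_n\sqrt R,\qquad\mathbb E|X|_R\le C\sqrt R .
$$
*Then $X$ is a separable Borel element of $\mathbb B$, and $X_n\xrightarrow{w}X$ in $\mathbb B$.*

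*Proof.* Let $x^R(t)=x(t)I(\|t\|\le R)$. Splitting $\{\|t\|>R\}$ into dyadic shells gives
$$
\|x-x^R\|_*\le\sum_{k\ge0}\frac{|x|_{2^{k+1}R}}{2^kR}.
$$
Therefore $\mathbb E[\|X_n-X_n^R\|_*\mid M_n]\le5M_n/\sqrt R$ and $\mathbb E\|X-X^R\|_*\le5C/\sqrt R$. So all paths lie in $\mathbb B$ a.s., and $X$ is the a.s. limit of the separable Borel elements $X^R$. For any $1$–Lipschitz $\psi:\mathbb B\to[0,1]$,
$$
|\mathbb E\psi(X_n)-\mathbb E\psi(X)|\le|\mathbb E\psi(X_n^R)-\mathbb E\psi(X^R)|+\mathbb E\min(1,5M_n/\sqrt R)+5C/\sqrt R .
$$
Let $n\to\infty$ and then $R\to\infty$. □

**Lemma A.2.** *Let assumption G hold for $a_n$ and for a gap–free sequence $a_n'$, possibly the same one. Then $\mathbb G$ has continuous paths, $\mathbb E|\mathbb G|_R\le C\sqrt R$, and $\tilde S_n\xrightarrow{w}\mathbb G$ in $\mathbb B$.*

*Proof.* By assumption F and (3), the covariance of $\tilde S_n(t)$ and $\tilde S_n(s)$ is $H(t,s)+o(1)-Q_n(t)Q_n(s)/a_n^3\to H(t,s)$. So (R1) gives continuity of $\mathbb G$ and weak convergence on balls. It remains to prove that for all $n$ and all $\delta>0$,
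$$
\mathbb E\sup_{\theta\in\Theta,\ \|\theta-\theta_0\|\le\delta}\sqrt n\,|S_n(\theta)|\le C\sqrt\delta.\tag{4}
$$
Indeed, $\delta=R/a_n$ then gives $\mathbb E|\tilde S_n|_R\le C\sqrt R$. This bound passes to $\mathbb G$ by the portmanteau theorem, and lemma A.1 applies with $M_n=C$.

To prove (4), use assumption G for $a_k'$, with $\mathscr T$ the ball about zero of radius $r=a_1'\operatorname{diam}\Theta$. The numbers $J_k(1)$ are bounded. To see this, note that $J_k(\epsilon)\ge\epsilon J_k(1)$ for $\epsilon\le1$, because the integrand is nonincreasing. If they were unbounded, $\epsilon_k=1/\max\{1,J_1(1),\dots,J_k(1)\}\downarrow0$ would give $J_k(\epsilon_k)\ge1$ infinitely often, contrary to G(v).

Now apply (R2) to the $k$–th class, with an arbitrary sample size $n$. By G(ii), the left side of (4) is at most $C/\sqrt{a_k'}$ whenever $a_k'\le r/\delta$. We may assume $\delta\le\operatorname{diam}\Theta$, so that $k=1$ qualifies. For the largest qualifying $k$ we have $r/\delta<a_{k+1}'\le Ca_k'$, and (4) follows. □

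**A.3. Nonrandom Integrals.**

**Lemma A.3.** *Let $Q_n,w_n$ be any Borel functions satisfying (3) for large $n$. Let $x_n\to x$ in $\mathbb B$ with $x$ continuous, and let $0<b_n\to b\in[0,\infty]$.*

*(a) If $b<\infty$, then $\int t^jw_ne^{b_nx_n+Q_n}dt\to\int t^je^{bx+Q_\infty}dt$ for $j=0,1$, where $t^0=1$ and $t^1=t$.*

*(b) If $b=0$, then $b_n^{-1}\int t\,w_n(e^{b_nx_n}-1)e^{Q_n}dt\to\int t\,x\,e^{Q_\infty}dt$.*

*(c) If $b=\infty$ and $f=x+Q_\infty$ has a unique maximizer $\tau$, then $m(b_n(x_n+Q_n),w_n)\to\tau$.*

*Proof.* We have $x_n\to x$ uniformly on balls and $|x_n(t)|\le C(1+\|t\|)$. In (a) and (b) the integrands converge pointwise. Since $|e^y-1|\le|y|e^{|y|}$, they are bounded in norm by $C(1+\|t\|)^2e^{C\|t\|-c\|t\|^2}$. Dominated convergence proves both parts.

For (c), let $U$ be the open ball of radius $\epsilon$ about $\tau$. There is an $\eta\in(0,1)$ such that for large $n$,
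$$
h_n(t):=x_n(t)+Q_n(t)-f(\tau)+\eta\le-\eta(1+\|t\|)\qquad\text{for all }t\notin U.
$$
Outside a large ball this holds for every $\eta<1$, by the quadratic bound on $Q_n$. On the remaining compact set it holds for small $\eta$, because there $\max f<f(\tau)$ and $x_n+Q_n\to f$ uniformly. Hence $\int_{U^c}(1+\|t\|)|w_n|e^{b_nh_n}dt\to0$.

For large $n$ we also have $w_n\ge1/2$ on $U$, and $h_n\ge0$ on a fixed smaller ball about $\tau$. So $D_n=\int_Uw_ne^{b_nh_n}dt$ is bounded below by a positive constant. Adding a constant to the exponent does not change $m$, so
$$
\|m(b_n(x_n+Q_n),w_n)-\tau\|\le\frac{\epsilon D_n+o(1)}{D_n+o(1)}\to\epsilon .
$$
Since $\epsilon$ is arbitrary, (c) follows. □

## APPENDIX B. PROOFS OF THEOREMS

*Proof of Theorem 1.* In both parts $a_n$ is gap–free, so $\tilde S_n\xrightarrow{w}\mathbb G$ in $\mathbb B$ by lemma A.2. In (i), $\beta_n\to c_\alpha^3$, so (1), lemma A.3(a), and (R3) give $\alpha_n(\hat\theta-\theta_0)\xrightarrow{d}m(c_\alpha^3\mathbb G+Q_\infty)$. Multiply by $\sqrt[3]{n}/\alpha_n\to c_\alpha^{-2}$. For (ii), use (2), lemma A.3(c) with $b_n=\beta_n^{4/3}$, and (R3). □

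*Proof of Theorem 2.* With $a_n=\alpha_n$ we have $\mathscr D_n=\pi_0\int w_ne^{\beta_n\tilde S_n+Q_n}dt$ and $\mathscr B_n=\pi_0\beta_n^{-1}\int t\,w_ne^{Q_n}dt$. Dividing (1) by $\beta_n$ therefore gives
$$
\sqrt{\frac n{\alpha_n}}(\hat\theta-\theta_0)-\frac{\mathscr B_n}{\mathscr D_n}=\frac{\beta_n^{-1}\int t\,w_n(e^{\beta_n\tilde S_n}-1)e^{Q_n}dt}{\int w_ne^{\beta_n\tilde S_n+Q_n}dt}.\tag{5}
$$
By lemma A.2, lemma A.3(a,b), and (R3), $\mathscr D_n\xrightarrow{p}\pi_0C_V$ and (5) converges in law to $\int t\,\mathbb G(t)\phi_V(t)dt$. This vector is centered normal, being a limit of Riemann sums of $\mathbb G$. Its variance is $\mathscr V$ by Fubini's theorem. □

*Proof of Theorem 3.* Multiply $\pi$ by a smooth cutoff which equals one near $\theta_0$ and is supported inside an open ball about $\theta_0$ in $\Theta$ on which the derivatives in assumption D are bounded. This changes $\beta_n\mathscr B_n$ by $O(e^{-c\alpha_n^2})$. After the change, Taylor's formula gives $\beta_n\mathscr B_n=K(1/\alpha_n)$, where for real $\epsilon$,
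$$
K(\epsilon)=\int t\,\pi(\theta_0+\epsilon t)\exp\Big(\int_0^1(1-s)\,t^\intercal Q''(\theta_0+s\epsilon t)\,t\,ds\Big)dt,
$$
the integrand being zero when $\theta_0+\epsilon t$ is outside the ball. The exponent equals $Q(\theta_0+\epsilon t)/\epsilon^2$, or $Q_\infty(t)$ if $\epsilon=0$, so it is at most $-c\|t\|^2$. The first $q$ derivatives of the integrand in $\epsilon$ are thus bounded by a polynomial in $\|t\|$ times $e^{-c\|t\|^2}$.

Hence $K$ can be differentiated $q$ times under the integral sign, and $K'(0)=b_1^*$. The substitution $t\mapsto-t$ shows that $K$ is odd. Its Taylor expansion at zero is the first claim. The second follows from theorem 2, since then $\alpha_n\beta_n=c_\alpha^5$ and $\sqrt{n/\alpha_n}=n^{2/5}/c_\alpha$. □

*Proof of Theorem 4.* Pointwise consistency of $\hat H$ and bounded convergence show that the finite–dimensional characteristic functions of $\hat{\mathbb G}$ converge to those of $\mathbb G$. With (b), this gives $\hat{\mathbb G}\xrightarrow{w}\mathbb G$ on balls.

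Let $M_n=\mathbb E[|\hat{\mathbb G}|_1\mid\text{data}]$. By (R4), $\mathbb P(M_n>Cy)\le2\mathbb P(|\hat{\mathbb G}|_1>y)$ for all $y>0$, so $M_n=O_p(1)$. By (a), $\hat{\mathbb G}(a\,\cdot)$ and $\sqrt a\,\hat{\mathbb G}$ have the same conditional law, so $\mathbb E[|\hat{\mathbb G}|_R\mid\text{data}]=M_n\sqrt R$. Lemmas A.1 and A.2 now give $(\hat{\mathbb G},\hat V)\xrightarrow{w}(\mathbb G,V)$ in $\mathbb B\times\mathbb R^{d\times d}$. Whenever $V_n\to V$, the functions $-t^\intercal V_nt/2$ and $w_n=1$ satisfy (3) for large $n$. Thus lemma A.3 and (R3) apply to the pair $(\hat{\mathbb G},\hat V)$.

If $\beta_n\to\infty$, then eventually $\Psi_n=m(\beta_n^{4/3}(\hat{\mathbb G}+\hat Q))$, and lemma A.3(c) gives the argmax limit.

Otherwise substitute $t=s/\sqrt{\beta_{n2}}$. Since $\beta_{n1}\beta_{n2}^{-1/4}=\beta_n$ and $\beta_{n2}^{-1/2}=\kappa_n/\alpha_n$, condition (a) gives
$$
\Psi_n\overset{d}{=}(\kappa_n/\alpha_n)\,m(\beta_n\hat{\mathbb G}+\hat Q).
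$$
If $\beta_n\to b\in(0,\infty)$, then by lemma A.3(a) and (1) this has the same limit as $\kappa_n(\hat\theta-\theta_0)$. If $\beta_n\to0$, then eventually $\kappa_n/\alpha_n=1/\beta_n$, and $\int te^{\hat Q}dt=0$ whenever $\hat V$ is positive definite. Lemma A.3(a,b) then gives the limit $\int t\,\mathbb G\,\phi_V\,dt\sim N(0,\mathscr V)$. □

## APPENDIX C. THE HYPOTHESES

Nothing in this appendix is used in the proofs above. In the examples the prior is flat and $\theta_0=0$.

**C.1. Gaps.** Theorem 2 fails without its clause about gaps. Let $\Theta$ be the unit disc in $\mathbb R^2$, $r_k=\exp(4^k)$, and $B_k=[k,k+1]\times[k^2,k^2+1]$. For standard normal $\xi_i$, set
$$
g_i(\theta)=-\min(\|\theta\|^2,1)/2+\xi_ih(\theta),\qquad h(\theta)=\sum_{k\ge1}r_k^{-1/4}I(r_k\theta\in B_k).
$$
Take $\alpha_n=r_k$ for $r_k^4\le n<r_{k+1}^4$, and $\alpha_n=r_1$ for smaller $n$.

Every ray from the origin meets only finitely many $B_k$, so JPW's assumptions E and F hold, with $H=0$. On a fixed compact set, $\sqrt{r_k}\,h(t/r_k)\le\sqrt{r_k}\,r_{k+1}^{-1/4}=r_k^{-1/2}$ for large $k$. Thus $\mathscr F_n\subset\{u+v\xi:|u|,|v|\le C_n\}$ with $C_n\to0$, and assumption G holds for $\alpha_n$ with envelope $C_n(1+|\xi|)$.

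Let $Z=n^{-1/2}\sum_i\xi_i\sim N(0,1)$. When $Z>0$, the denominator in (5) is at most $C_Ve^Z$. By $e^y-1\ge y$, the first coordinate of the numerator is at least
$$
Zr_k^{1/4}\int_{B_k}e^{-\|t\|^2/2}dt=Z\exp\big(4^{k-1}-O(k^4)\big).
$$
So (5) is not even tight.

**C.2. The Estimated Kernel.** Let $d=2$, $\beta_n=1$, $\hat V=V$, and $\hat H(t,s)=H(t,s)+h_n(t)h_n(s)$. Then $\hat{\mathbb G}=\mathbb G+Zh_n$ for an independent standard normal $Z$. Consider
$$
h_n(t)=n^3I(t\in[n,n+1]^2)\qquad\text{or}\qquad h_n(t)=n\sqrt{|t_1|}\,I(0<t_2<t_1/n).
$$
Both kernels are positive semidefinite and pointwise consistent. Both satisfy JPW's growth condition, since $\hat H(t,t)=O(\|t\|)$ as $\|t\|\to\infty$ for each $n$. The first satisfies condition (b) of theorem 4, and the second satisfies (a).

Yet when $Z>0$, the first coordinate of $\Psi_n$ tends to infinity. In both cases the fixed measure $e^{\mathbb G+Q_\infty}dt$ acquires extra mass on $\{t_1>0\}$. In the first case this mass is $\exp(Zn^3-O(n^2))$ and lies in $\{t_1\ge n\}$. In the second, for each fixed $R$, it is $O(e^{Zn\sqrt R})$ on $\{t_1\le R\}$ and at least of order $e^{2Zn\sqrt R}/n$ on $\{4R\le t_1\le5R\}$.

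**C.3. Finiteness in Assumption G.** If finitely many terms in G(ii) and G(v) were allowed to be infinite, assumption G would say nothing about $g$ away from $\theta_0$. The trichotomy would then fail at both ends, even under JPW's assumption E. To see this, take $\Theta=[-2,2]$ and add noise on $(1,2]$ to the function $-\min(\theta^2,4)/2$.

- Add $3\zeta_{ik}$ on $(1+\frac1{k+1},1+\frac1k]$, with independent random signs $\zeta_{ik}$. With probability tending to one, some $k\le3^n$ has $\zeta_{1k}=\dots=\zeta_{nk}=1$. Then $L_n\ge1$ on an interval of length at least $10^{-n}$, while $L_n\le0$ off $(1,2]$. For $\alpha_n=n$ the estimator is inconsistent.
- Add a symmetric $3/2$–stable variable $\xi_i$ on $(1,2]$, and take $\alpha_n=\log\log(n+2)$. The sample mean of the $\xi_i$ has the law of $n^{-1/3}\xi_1$, so (5) is of order $n^{1/6-o(1)}$.

Between these extremes the reading does not matter. Suppose that $\log n=o(\alpha_n^2)$, that $\alpha_n^2=o(n)$, and that $\bar g_i=\sup_\theta|g_i(\theta)|$ is integrable, as JPW assume. Then theorems 1 and 2 hold under the weaker reading too.

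Indeed, the proof of (4), started at a large $k$, works with $\Theta$ replaced by a small closed ball $U$ about $\theta_0$. So the theorems hold for the prior restricted to $U$. Choose $\gamma>0$ with $Q\le-4\gamma$ on $\Theta\setminus U$, and $M$ with $\mathbb E[\bar g_iI(\bar g_i>M)]<\gamma$. Let $L_n^M$ be the average of $g_iI(\bar g_i\le M)$. With probability tending to one, $L_n\le L_n^M+\gamma$ everywhere. On $\Theta\setminus U$, Hoeffding's lemma gives
$$
\mathbb Ee^{\alpha_n^2L_n^M(\theta)}\le\exp\big(-3\gamma\alpha_n^2+M^2\alpha_n^4/(2n)\big).
$$
By Fubini's theorem and Markov's inequality, $\int_{\Theta\setminus U}(e^{\alpha_n^2L_n}+e^{\alpha_n^2Q})d\theta=O_p(e^{-\gamma\alpha_n^2})$.

The denominators in lemma A.3 have positive limits in case (a). In case (c) they eventually exceed $e^{-b_n}$, since $f(\tau)\ge f(0)=0$, and here $b_n=\alpha_n^2n^{-2/3}$. By (R3), $|\int_U\pi e^{\alpha_n^2L_n}d\theta|\ge e^{-\gamma\alpha_n^2/2}$ with probability tending to one. Restoring $\Theta\setminus U$ therefore changes the statistics in theorems 1 and 2 by $O_p(\sqrt n\,e^{-\gamma\alpha_n^2/2})=o_p(1)$.
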